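\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Fundamental Limits of Coded Caching:\\ Latin Square Demands and the Memory Rate Pair $\Big(1,\frac{K-\sqrt K}{2}\Big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vijith Kumar, Rai and Jacob proved the optimality of a scheme for the $(K,K)$ cache network using only $K$ demands. These demands form a Latin square, and the proof works for any such square. We ask whether the rate memory tradeoff depends on the square, and show that it does. For $K=4$, the pair $(1,1)$ is achievable for the addition table of $\Z_2\times\Z_2$, while no scheme achieves it for that of $\Z_4$. For $K=q^2$ and the table of $\Z_q\times\Z_q$, a new scheme is given at $q+1$ memory rate pairs. At $M=1$ its rate is $(K-\sqrt K)/2$, against $(K-1)/2$ for the scheme of Maddah-Ali and Niesen. A new lower bound shows that these pairs are exactly optimal among schemes whose placement or delivery is linear over a field of characteristic not dividing $q$. The bound also holds for cyclic demands over every finite field. Consequently, in the usual $(N,K)$ network with $N\geq K$, each corner point of Maddah-Ali and Niesen is optimal to within a factor $1+2/\sqrt K$ among schemes with linear placement or linear delivery.
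\end{abstract}

\section{Introduction}
In the $(N,K)$ cache network of Maddah-Ali and Niesen \cite{MN}, a server is connected to $K$ users by a shared link. It holds $N$ independent files $W_n$, each consisting of $F$ uniform symbols of a finite field. Before the requests are known, user $k$ stores a function $Z_k$ of the files, of size $MF$ symbols. Each user then requests a file. In response to this demand $d$, the server broadcasts a function $X_d$ of the files, of size $RF$ symbols. The pair $(M,R)$ is achievable for a set of demands if, for each demand in the set, every user $k$ can compute its file from $Z_k$ and $X_d$. We call the placement linear if every $Z_k$ is a linear function of the files, and the delivery linear if every $X_d$ is.

For $N\geq K$, the scheme of \cite{MN} has rate $(K-r)/(1+r)$ at $M=Nr/K$, where $r=0,\dots,K$. It is optimal when the placement is uncoded \cite{WTP}, and is within a factor $2.00884$ of optimal in general \cite{YMA}. For $N=K$, coded placement gives the further pairs in TABLE~\ref{tab:previous}. Every pair in this table lies on the curve
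\begin{equation}\label{eq:hyperbola}
M+R+MR=K.
\end{equation}
Networks restricted to certain demand types were studied in \cite{Tian,Shao,KRJ2}, and cyclic demands were used to obtain privacy in \cite{KRD}. Lower bounds that use linearity were found for the $(3,3)$ network in \cite{CaoXu,FT}.

\begin{table}[h]
\centering
\caption{Earlier memory rate pairs for the $(K,K)$ cache network.}
\label{tab:previous}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Scheme & Demands served & $M$ & $R$\\ \hline
Maddah-Ali and Niesen \cite{MN} & All & $r\in\{0,\dots,K\}$ & $(K-r)/(1+r)$\\ \hline
Chen et al. \cite{Chen} & All & $1/K$ & $K-1$\\ \hline
G\'omez-Vilardeb\'o \cite{GV} & All & $1/j$, $j\in\{1,\dots,K\}$ & $(Kj-1)/(j+1)$\\ \hline
Vijith Kumar et al. \cite{KRJ} & Distinct files & $K-1-1/K$ & $1/(K-1)$\\ \hline
Cao and Xu \cite{CaoXu}, $K=3$ & All & $3/5$ & $3/2$\\ \hline
\end{tabular}
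\end{table}

The optimality of the pair in \cite{KRJ} follows from the bound $KM+K(K-1)R\geq K^2-1$. Of the $K!$ demands with distinct requests, its proof uses only $K$ cyclic shifts. All it needs from them is that they form a Latin square: each file is requested once in each demand and once by each user. It is therefore natural to ask whether the choice of the square affects the tradeoff, and whether some square can be served below the curve \eqref{eq:hyperbola}.

We answer both questions affirmatively. Label the files, users and demands by an abelian group $G$ of order $K$, and let user $k$ request $W_{k+d}$ in demand $d$. We call these the \emph{$G$-demands}. Those of \cite{KRJ} are the $\Z_K$-demands. We show that the two groups of order four have different tradeoffs, with no restriction on the schemes. For $K=q^2$ and the $(\Z_q\times\Z_q)$-demands, we achieve $q+1$ pairs on the curve
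\begin{equation}\label{eq:curve}
M+R+\Big(1+\frac{2}{\sqrt K}\Big)MR=K.
\end{equation}
We then prove that no scheme with linear placement or linear delivery, in characteristic not dividing $q$, serves these demands below \eqref{eq:curve}. The same proof covers cyclic demands over every finite field and for all $N\geq K$. For schemes with one linear phase, it replaces the factor $2.00884$ at the corner points of \cite{MN} by $1+2/\sqrt K$.

Section II treats the $(4,4)$ cache network. Section III gives the general scheme, Section IV proves the lower bound, and Section V lists what remains open.

\section{The $(4,4)$ Cache Network}
Write $\Z_2\times\Z_2=\{0,1,2,3\}$ with bitwise addition, and let each file be one symbol of a field of odd characteristic. In the placement phase, the users store
\begin{align*}
Z_0&=W_0+W_1+W_2+W_3, & Z_1&=W_0+W_1-W_2-W_3,\\
Z_2&=W_0-W_1+W_2-W_3, & Z_3&=W_0-W_1-W_2+W_3.
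\end{align*}
For the demand $d$, the server broadcasts the single symbol $X_d=Z_0-2W_d$. Each user obtains its file as shown in TABLE~\ref{tab:four}, so the pair $(1,1)$ is achievable. The twelve linear forms $W_n,Z_k,X_d$ are the points of the classical Reye configuration.

\begin{table}[h]
\centering
\caption{Decoding for the $(\Z_2\times\Z_2)$-demands.}
\label{tab:four}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & User 0 & User 1 & User 2 & User 3\\ \hline
0 & $Z_0-X_0=2W_0$ & $Z_1+X_0=2W_1$ & $Z_2+X_0=2W_2$ & $Z_3+X_0=2W_3$\\ \hline
1 & $Z_0-X_1=2W_1$ & $Z_1+X_1=2W_0$ & $X_1-Z_2=2W_3$ & $X_1-Z_3=2W_2$\\ \hline
2 & $Z_0-X_2=2W_2$ & $X_2-Z_1=2W_3$ & $Z_2+X_2=2W_0$ & $X_2-Z_3=2W_1$\\ \hline
3 & $Z_0-X_3=2W_3$ & $X_3-Z_1=2W_2$ & $X_3-Z_2=2W_1$ & $Z_3+X_3=2W_0$\\ \hline
\end{tabular}
\end{table}

Since $Z_0,Z_1,X_0,X_2$ determine all four files, every scheme satisfies $2M+2R\geq4$. The pair $(1,1)$ is thus optimal. The following lemma shows that the cyclic demands need $R\geq6/5$ at the same cache size.

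\begin{lemma}\label{lem:four}
Every scheme for the $\Z_4$-demands, linear or not, satisfies $6M+5R\geq12$.
\end{lemma}
\begin{proof}
Measure entropy in files. Let $x\leq R$ be the average of $H(X_d)$ over $d$, and let $u$ be the average of $H(X_d,W_n)$ over $d$ and $n$. Averaging $4\leq H(X_d)+\sum_nH(W_n|X_d)$ gives
\begin{equation}\label{eq:four1}
4\leq4u-3x.
\end{equation}
User $n-d$ requests $W_n$ in demand $d$ and $W_{n+1}$ in demand $d+1$. Hence
\[
H(W_{n+1}|X_d,X_{d+1},W_n)\leq H(Z_{n-d}|X_d,W_n)=H(Z_{n-d},X_d)-H(X_d,W_n),
\]
and the average of the right side is at most $M+x-u$. We also have
\[
4\leq H(X_{d+1})+H(X_d,W_n)+\sum_{j=0}^{2}H(W_{n+j+1}|X_d,X_{d+1},W_{n+j}).
\]
Averaging gives $4\leq3M+4x-2u$. Adding twice this inequality to \eqref{eq:four1} gives $12\leq6M+5x$.
\end{proof}

The tradeoff therefore depends on the Latin square. We next construct a scheme for every square $K$.

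\section{A New Coding Scheme}
Let $K=q^2$ with $q\geq2$, let $G=\Z_q\times\Z_q$, and fix $t\in\{0,\dots,q\}$. Let $\F$ be a finite field containing an element $\omega$ of multiplicative order $q$. Such a field exists in every characteristic not dividing $q$. All indices and sums in this section run over $\Z_q$.

Let $\Lambda^t$ be the $t$-th exterior power of the space $\F^q$ with basis $(e_i)$, and put $\Lambda^{-1}=\Lambda^{q+1}=0$. An element of $\Lambda^t$ is a list of $\binom qt$ symbols, one for each $t$-subset of $\Z_q$. Let $\iota_j$ denote contraction with the $j$-th coordinate functional, which maps $\Lambda^t$ to $\Lambda^{t-1}$. We need only the standard identity
\begin{equation}\label{eq:car}
\iota_j(e_i\wedge Y)+e_i\wedge\iota_jY=\begin{cases}Y,&i=j,\\0,&i\neq j.\end{cases}
\end{equation}
Up to signs, which also appear in \cite{WSJTC}, this is the decoding rule of \cite{MN} for $q$ users. We combine it with a Fourier transform to serve $q^2$ users.

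Each file $W_{(n_1,n_2)}$ is an element of $\Lambda^t$, so that $F=\binom qt$. The server first computes
\[
Y_{n_1}(j)=\sum_{n_2}\omega^{jn_2}\,W_{(n_1,n_2)},\qquad n_1,j\in\Z_q.
\]
In the placement phase, user $k=(k_1,k_2)$ stores the $q$ packets
\[
Z_k(i)=\sum_j\omega^{-jk_2}\,\iota_{k_1-j}Y_{i+j}(j)\ \in\Lambda^{t-1},\qquad i\in\Z_q.
\]
In the delivery phase, for the demand $d=(d_1,d_2)$, the server broadcasts the $q$ packets
\[
X_d(j)=\sum_i\omega^{id_2}\,e_i\wedge Y_{i+j+d_1}(j)\ \in\Lambda^{t+1},\qquad j\in\Z_q.
\]
The cache size and the rate are
\begin{equation}\label{eq:pairs}
M_t=\frac{q\binom q{t-1}}{\binom qt}=\frac{qt}{q+1-t},\qquad
R_t=\frac{q\binom q{t+1}}{\binom qt}=\frac{q(q-t)}{t+1}.
\end{equation}

To see how user $k$ decodes, apply \eqref{eq:car} to each term of $X_d(j)$. This gives
\[
\iota_{k_1-j}X_d(j)+\sum_i\omega^{id_2}\,e_i\wedge\iota_{k_1-j}Y_{i+j+d_1}(j)=\omega^{(k_1-j)d_2}\,Y_{k_1+d_1}(j).
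\]
Multiplying by $\omega^{-jk_2}$ and summing over $j$, we obtain
\begin{align*}
\sum_j\omega^{-jk_2}\,\iota_{k_1-j}X_d(j)+\sum_i\omega^{id_2}\,e_i\wedge Z_k(i+d_1)
&=\omega^{k_1d_2}\sum_j\omega^{-j(k_2+d_2)}\,Y_{k_1+d_1}(j)\\
&=q\,\omega^{k_1d_2}\,W_{k+d}.
\end{align*}
The user can compute the left side, and $q\neq0$ in $\F$. It therefore recovers $W_{k+d}$, which proves the following theorem.

\begin{theorem}\label{thm:scheme}
For $K=q^2$ and the $(\Z_q\times\Z_q)$-demands, the pairs $(M_t,R_t)$ in \eqref{eq:pairs}, $t=0,\dots,q$, are achievable with linear placement and linear delivery over any finite field containing an element of order $q$.
\end{theorem}

Substitution shows that these pairs lie on \eqref{eq:curve}. For $0<t<q$ they are thus strictly below \eqref{eq:hyperbola}. The choices $t=1$ and $t=q-1$ give $(1,(K-\sqrt K)/2)$ and $((K-\sqrt K)/2,1)$. For $K=9$ these are $(1,3)$ and $(3,1)$, whereas \cite{MN} gives $(1,4)$ and $(3,3/2)$.

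\section{A New Lower Bound}
We now allow $N\geq K$. The files are labelled by an abelian group $G$ of order $N$, the users by a set $\cK\subseteq G$ of size $K$, and the demands by $\cD=G$. In demand $d$, user $k$ requests $W_{k+d}$, and we again speak of the $G$-demands. Sums over $k$, $d$ and $n$ run over $\cK$, $\cD$ and $G$ respectively. The proof uses only the following two facts about the demands:
\begin{gather}
H(W_{k+d}|Z_k,X_d)=0\quad\text{for all }k\in\cK,\ d\in\cD,\label{eq:decode}\\
\text{each }n\in G\text{ equals }k+d\text{ for exactly }K\text{ pairs }(k,d)\in\cK\times\cD.\label{eq:regular}
\end{gather}
Both are unchanged when caches and broadcasts exchange roles.

Let $p$ be the characteristic of the field. A linear map is also $\F_p$-linear, so we regard each file as $F$ symbols of $\F_p$ and take entropies to base $p$. We call $G$ \emph{admissible} if it is cyclic, or if it is $\Z_q\times\Z_q$ with $p\nmid q$. Fix positive integers $a,b,c$ with $|a-b|\leq c\leq a+b$, and put
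\[
A=ab-\tfrac14(a+b-c)^2\geq0.
\]
A \emph{system} is a nonzero finite-dimensional $\F_p$-space $V$, together with linear maps $\varphi_k$ $(k\in\cK)$ and $\psi_n$ $(n\in G)$ defined on $V$. These maps play the parts of the caches and the files. For a subspace $T\subseteq V$, let
\[
\wt(T)=b\sum_k\dim\varphi_k(T)+c\sum_n\dim\psi_n(T).
\]
We write $v=\dim V$, $z=\sum_k\rk\varphi_k$, $w=\sum_n\rk\psi_n$ and $\sigma=\wt(V)/v=(bz+cw)/v$. The system is \emph{balanced} if $\sigma>0$ and $\wt(T)\geq\sigma\dim T$ for every $T$.

The first lemma limits the number of linear relations among caches, broadcasts and requested files. Its proof is a dimension count modelled on Bogomolov's inequality \cite{Bog}, and Step 3 adapts the folded Wronskian argument of Guruswami and Kopparty \cite{GK}. Over the complex numbers, related bounds for dependent triples of subspaces were obtained by matrix scaling in \cite{DGOS}.

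\begin{lemma}\label{lem:rank}
Let $G$ be admissible and let the system be balanced. Let $\chi_d$ $(d\in\cD)$ be linear maps on $V$, and put $x=\sum_d\rk\chi_d$ and
\[
\rho_{k,d}=\rk\chi_d+\rk\varphi_k+\rk\psi_{k+d}-\rk(\chi_d,\varphi_k,\psi_{k+d}).
\]
Then
\[
A\sum_{k,d}\rho_{k,d}\leq\frac{bc\,zw}{v}+a\sigma x.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Placing $G$ on a curve.} Let $\Omega$ be an uncountable algebraically closed field of characteristic $p$, and let $E$ be an ordinary elliptic curve over $\Omega$. Its $m$-torsion is $\Z_m\times\Z_m$ when $p\nmid m$, and is $\Z_m$ when $m$ is a power of $p$ \cite[Cor.~III.6.4, Thm.~V.3.1]{Sil}. We may therefore regard $G$ as a subgroup of $E$. Choose a point $\tau\in E$ of infinite order. Each element of the countable group $\Gamma=G+\Z\tau$ is uniquely of the form $g+i\tau$. Choose a point $\theta\notin\Gamma$.

Extend $V$ and all the maps to $\Omega$. The system remains balanced, for the following reason. The function $\sigma\dim T-\wt(T)$ is supermodular on $\Omega$-subspaces, so it has a unique largest maximizer. This subspace is preserved by the Frobenius automorphism, so its reduced echelon basis has entries in $\F_p$. The maximum is thus the same as over $\F_p$, namely zero.

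\emph{Step 2: A restriction map.} Let $\mu$ be a large even integer. The notation $O(\cdot)$ refers to $\mu\to\infty$ with everything else fixed. On the surface $E\times E$ with coordinates $(P,Q)$, consider the following curves, each carrying a linear map:
\[
\begin{array}{llll}
\text{type Z:}&P=k+i\tau,&k\in\cK,\ |i|\leq\mu b/2,&\text{carrying }\varphi_k;\\
\text{type X:}&Q=d+h\tau,&d\in\cD,\ |h|\leq\mu a/2,&\text{carrying }\chi_d;\\
\text{type W:}&P+Q=n+j\tau,&n\in G,\ |j|\leq\mu c/2,&\text{carrying }\psi_n.
\end{array}
\]
Define the divisor $D=\alpha\{P=\theta\}+\beta\{P+Q=\theta\}+\gamma\{Q=\theta\}$, where
\[
\alpha=\Big\lfloor(\mu-v-1)\frac{bz}{v}\Big\rfloor,\qquad
\beta=\Big\lfloor(\mu-v-1)\frac{cw}{v}\Big\rfloor,\qquad
\gamma=N(\mu a+1)+1.
\]
For large $\mu$ we have $0<\alpha+\beta<(\mu-v)\sigma$. Let $\cL(D)$ be the space of rational functions with poles bounded by $D$. The three curves in $D$ have self-intersection $0$ and pairwise intersection $1$. The canonical class of $E\times E$ is trivial and $D$ is effective and nonzero, so the Riemann--Roch theorem \cite[Thm.~V.1.6]{Har} gives
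\begin{equation}\label{eq:source}
\dim\cL(D)\geq D^2/2=\alpha\beta+\alpha\gamma+\beta\gamma.
\end{equation}
Each listed curve $C$ is a copy of $E$, so $\dim\cL(D|_C)=\deg D|_C$. This degree is $\beta+\gamma$, $\alpha+\beta$ and $\alpha+\gamma$ for the types Z, X and W respectively. Restricting to each $C$ and applying the map $\pi_C$ that it carries, we obtain a linear map
\[
\Psi:\ V\otimes\cL(D)\longrightarrow\mathcal T=\bigoplus_C\pi_C(V)\otimes\cL(D|_C).
\]
Since $(\mu b+1)z=v\alpha+O(1)$ and $(\mu c+1)w=v\beta+O(1)$, we have
\begin{equation}\label{eq:target}
\dim\mathcal T=v\alpha(\beta+\gamma)+v\beta(\alpha+\gamma)+\mu ax(\alpha+\beta)+O(\mu).
\end{equation}

\emph{Step 3: The map $\Psi$ is injective.} Suppose that $f\neq0$ and $\Psi f=0$. Choose $Q$ outside the countable set $\Gamma\cup(\Gamma+\theta)\cup(\Gamma-\theta)$ such that the function $g(P)=f(P,Q)$ is nonzero. The sets $\Gamma$ and $\Gamma-Q$ are disjoint, and neither contains $\theta$ or $\theta-Q$, the possible poles of $g$. Let $T\subseteq V$ be the span of the values of $g$, and let $\ell=\dim T$. In a basis of $T$, form the function
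\[
\Delta(P)=\det\big[\,g(P),\ g(P+\tau),\ \dots,\ g(P+(\ell-1)\tau)\,\big].
\]
We first show that $\Delta\neq0$. Otherwise, for some $\ell'<\ell$, the first $\ell'$ columns span a space over the function field of $E$ that is preserved by translation by $\tau$. The entries of its reduced echelon basis are then invariant under this translation. They are constants, since a nonempty finite set of poles cannot be invariant. The values of $g$ would then span at most $\ell'$ dimensions, which is false.

The function $\Delta$ has at most $\ell(\alpha+\beta)$ poles, counted with multiplicity. At $P=k+i\tau$ with $-\mu b/2\leq i\leq\mu b/2-\ell+1$, all its columns lie in $T\cap\ker\varphi_k$. Hence $\Delta$ vanishes there to order at least $\dim\varphi_k(T)$. For each $k$ there are at least $(\mu-v)b$ such points. Likewise, for each $n$, it vanishes to order at least $\dim\psi_n(T)$ at $(\mu-v)c$ or more points $n+j\tau-Q$. All these points are distinct, so the number of zeros of $\Delta$ is at least
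\[
(\mu-v)\wt(T)\geq(\mu-v)\sigma\ell>\ell(\alpha+\beta).
\]
A nonzero rational function has as many zeros as poles, so this is a contradiction.

\emph{Step 4: Relations at triple points.} For given $k$ and $d$, the point $(k+i\tau,d+h\tau)$ lies on one curve of each type when
\[
|i|\leq\mu b/2,\qquad|h|\leq\mu a/2,\qquad|i+h|\leq\mu c/2.
\]
These conditions describe a $\mu b\times\mu a$ rectangle from which two right triangles with legs $\mu(a+b-c)/2$ are removed. Thus there are $\mu^2A+O(\mu)$ such triple points for each $(k,d)$. None of them lies on $D$.

Let $J_{k,d}$ be the image of $V$ in $\chi_d(V)\oplus\varphi_k(V)\oplus\psi_{k+d}(V)$. Its codimension is $\rho_{k,d}$. Given an element of $\mathcal T$ and a triple point, evaluate the components belonging to the three curves through the point, and reduce the result modulo $J_{k,d}$. Doing this at all triple points defines a linear map $\Phi$ on $\mathcal T$ with $\Phi\Psi=0$.

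The map $\Phi$ is onto. Indeed, $J_{k,d}$ projects onto $\chi_d(V)$, so every class modulo $J_{k,d}$ has a representative whose first component is zero. It is therefore enough to prescribe values on the curves of types Z and W. Each of these contains at most $N(\mu a+1)=\gamma-1$ triple points, and $D$ has degree at least $\gamma$ on it. By the Riemann--Roch theorem for a curve of genus one, the values at these points can be chosen freely.

It follows that $v\dim\cL(D)+\mu^2A\sum_{k,d}\rho_{k,d}\leq\dim\mathcal T+O(\mu)$. Substituting \eqref{eq:source} and \eqref{eq:target}, we get
\[
\mu^2A\sum_{k,d}\rho_{k,d}\leq v\alpha\beta+\mu ax(\alpha+\beta)+O(\mu).
\]
Dividing by $\mu^2$ and letting $\mu\to\infty$ proves the lemma.
\end{proof}

The next lemma removes the linearity of the broadcasts. It uses the fact that Brascamp--Lieb inequalities on finite abelian groups are extremized by subgroups, which is due to Christ \cite{Christ}. The entropic form of this fact was combined with subspace designs in \cite{BCDZ}. We include a proof by the familiar doubling argument.

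\begin{lemma}\label{lem:entropy}
Let $G$ be admissible and let the system be balanced. Let $\xi$ be uniform on $V$, and let $U_d$ $(d\in\cD)$ be finite random variables jointly distributed with $\xi$. Then
\[
A\sum_{k,d}\Big[\rk\varphi_k+\rk\psi_{k+d}-H(\varphi_k\xi,\psi_{k+d}\xi\,|\,U_d)\Big]\leq\frac{bc\,zw}{v}+a\sigma\sum_dI(\xi;U_d).
\]
\end{lemma}
\begin{proof}
For a $V$-valued random variable $\eta$, let
\[
f_d(\eta)=a\sigma H(\eta)-A\sum_kH(\varphi_k\eta,\psi_{k+d}\eta),
\]
and define $f_d(\eta|U)$ in the same way with conditional entropies. By compactness $f_d$ attains a maximum $f_d^*$, and $f_d(\eta|U)\leq f_d^*$ for every $U$. For independent $\eta,\eta'$ and any linear map $\pi$, we have
\[
H(\pi\eta)+H(\pi\eta')\geq H(\pi(\eta+\eta'))+H(\pi\eta\,|\,\eta+\eta'),
\]
with equality when $\pi$ is the identity. Hence $f_d(\eta)+f_d(\eta')\leq f_d(\eta+\eta')+f_d^*$, and a sum of independent maximizers is a maximizer.

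Translate a maximizer so that its support contains $0$. Sums of independent copies of it converge in distribution to the uniform distribution on the subgroup $Y_d$ generated by this support, and $Y_d$ is an $\F_p$-subspace. Therefore
\[
f_d(\xi|U_d)\leq f_d^*=a\sigma\dim Y_d-A\sum_k\dim(\varphi_k,\psi_{k+d})(Y_d).
\]
Let $\chi_d$ be the quotient map $V\to V/Y_d$. Then $\rho_{k,d}=\rk\varphi_k+\rk\psi_{k+d}-\dim(\varphi_k,\psi_{k+d})(Y_d)$, and the last inequality becomes
\[
A\sum_k\Big[\rk\varphi_k+\rk\psi_{k+d}-H(\varphi_k\xi,\psi_{k+d}\xi\,|\,U_d)\Big]-a\sigma I(\xi;U_d)\leq A\sum_k\rho_{k,d}-a\sigma\rk\chi_d.
\]
Sum over $d$ and apply Lemma~\ref{lem:rank}.
\end{proof}

An arbitrary linear placement need not be balanced. We divide it into balanced layers by a Harder--Narasimhan filtration, as in \cite{FW}, and apply Lemma~\ref{lem:entropy} to each layer.

\begin{theorem}\label{thm:bound}
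Let $G$ be an admissible group of order $N\geq K$, and let $r=KM/N\in[0,K]$. Every scheme for the $G$-demands with linear placement or linear delivery satisfies
\[
R\geq\frac{K-r}{1+\big(1+2/\sqrt K\big)r}.
\]
\end{theorem}
\begin{proof}
We first prove that
\begin{equation}\label{eq:product}
\Big(a\sum_dH(X_d)+cNF\Big)\Big(b\sum_kH(Z_k)+cNF\Big)\geq(KA+c^2)(NF)^2.
\end{equation}
Exchanging $(a,\cD,X)$ with $(b,\cK,Z)$ preserves \eqref{eq:decode}, \eqref{eq:regular} and \eqref{eq:product}, and Lemmas~\ref{lem:rank} and~\ref{lem:entropy} hold for arbitrary subsets $\cK,\cD$ of $G$. We may therefore assume that the placement is linear. Let $W$ be the whole library, which is uniform on $\F_p^{NF}$. Consider the system on this space with $\varphi_kW=Z_k$ and $\psi_nW=W_n$.

Put $V_0=0$. Given $V_{i-1}\neq\F_p^{NF}$, choose a subspace $V_i\supsetneq V_{i-1}$ that minimizes
\[
\sigma_i=\frac{\wt(V_i)-\wt(V_{i-1})}{\dim V_i-\dim V_{i-1}}.
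\]
The process ends with $V_s=\F_p^{NF}$. Minimality gives $\sigma_1\leq\dots\leq\sigma_s$. Since $\sum_n\dim\psi_n(T)\geq\dim T$ for every $T$, we also have $\sigma_1\geq c$.

Let $\varphi_k^i:V_i/V_{i-1}\to\varphi_k(V_i)/\varphi_k(V_{i-1})$ be the map induced by $\varphi_k$, and define $\psi_n^i$ likewise. In the resulting system, a subspace $T/V_{i-1}$ has weight $\wt(T)-\wt(V_{i-1})$. This system is therefore balanced. Denote its parameters by $v_i,z_i,w_i,\sigma_i$. They satisfy
\begin{equation}\label{eq:totals}
\sum_iv_i=\sum_iw_i=NF,\qquad S:=\sum_i\sigma_iv_i=b\sum_kH(Z_k)+cNF.
\end{equation}

Choose a complement of $V_{i-1}$ in $V_i$ for each $i$, and identify it with $V_i/V_{i-1}$. Then $W=\xi_1+\dots+\xi_s$, where the $\xi_i$ are independent and uniform on these complements. Write $\xi_{>i}=(\xi_{i+1},\dots,\xi_s)$, and define
\begin{align*}
x_i&=\sum_dI(\xi_i;X_d\,|\,\xi_{>i}),\\
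\rho_i&=\sum_{k,d}\Big[\rk\varphi_k^i+\rk\psi_{k+d}^i-H(\varphi_k^i\xi_i,\psi_{k+d}^i\xi_i\,|\,X_d,\xi_{>i})\Big].
\end{align*}
Apply Lemma~\ref{lem:entropy} with $U_d=(X_d,\xi_{>i})$. Dividing by $\sigma_i$ and using $bz_i=\sigma_iv_i-cw_i$, we obtain
\begin{equation}\label{eq:layer}
ax_i+cw_i\geq\frac{A\rho_i}{\sigma_i}+\frac{c^2w_i^2}{\sigma_iv_i}.
\end{equation}

We next bound the partial sums of the $\rho_i$. The pair $(\varphi_k^j\xi_j,\psi_{k+d}^j\xi_j)$ is a function of $\xi_j$. It is also a function of $(Z_k,W_{k+d},\xi_{>j})$, because $\xi_1,\dots,\xi_{j-1}$ contribute nothing to the quotients. Thus, for each $i$,
\begin{align*}
\sum_{j\leq i}H(\varphi_k^j\xi_j,\psi_{k+d}^j\xi_j\,|\,X_d,\xi_{>j})
&\leq\sum_{j\leq i}I(\xi_j;Z_k,W_{k+d}\,|\,X_d,\xi_{>j})\\
&\overset{(a)}{=}H(Z_k,W_{k+d}\,|\,X_d,\xi_{>i})\\
&\overset{(b)}{\leq}H(Z_k\,|\,\xi_{>i})=\sum_{j\leq i}\rk\varphi_k^j,
\end{align*}
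where $(a)$ is the chain rule and $(b)$ uses \eqref{eq:decode}. Together with \eqref{eq:regular}, this gives
\begin{equation}\label{eq:partial}
\sum_{j\leq i}\rho_j\geq K\sum_n\dim\psi_n(V_i)\geq K\sum_{j\leq i}v_j.
\end{equation}
Consequently,
\begin{align*}
a\sum_dH(X_d)+cNF&\overset{(c)}{=}\sum_i(ax_i+cw_i)
\overset{(d)}{\geq}A\sum_i\frac{\rho_i}{\sigma_i}+c^2\sum_i\frac{w_i^2}{\sigma_iv_i}\\
&\overset{(e)}{\geq}KA\sum_i\frac{v_i^2}{\sigma_iv_i}+c^2\sum_i\frac{w_i^2}{\sigma_iv_i}
\overset{(f)}{\geq}(KA+c^2)\frac{(NF)^2}{S}.
\end{align*}
Here $(c)$ uses the chain rule and \eqref{eq:totals}, and $(d)$ is \eqref{eq:layer}. Step $(e)$ follows from \eqref{eq:partial} by summation by parts, since $1/\sigma_i$ is positive and nonincreasing. Step $(f)$ is the Cauchy--Schwarz inequality with \eqref{eq:totals}. This proves \eqref{eq:product}.

There are $N$ demands and $K$ users, so \eqref{eq:product} implies
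\[
(aR+c)(br+c)\geq KA+c^2.
\]
By homogeneity and continuity, this holds for all positive real $a,b,c$ with $|a-b|\leq c\leq a+b$. Take $c=\sqrt K$, and let $t\in[0,c]$ be the real number with $r=ct/(c+1-t)$. Take $a=t+1$ and $b=c+1-t$, which satisfy these conditions. Then $A=ab-1$ and $br+c=ac$, so the inequality reads $aR+c\geq bc$. Therefore
\[
R\geq\frac{c(c-t)}{t+1}=\frac{K-r}{1+(1+2/c)r}.\qedhere
\]
\end{proof}

The theorem also holds when a vanishing probability of error is allowed. If the right side of \eqref{eq:decode} is replaced by an upper bound $\epsilon F$, then \eqref{eq:partial} loses at most $KN\epsilon F$, and step $(e)$ loses at most $AKN\epsilon F/c$.

For $N=K$ we have $r=M$, and the bound is the curve \eqref{eq:curve}. Theorems~\ref{thm:scheme} and~\ref{thm:bound} together give our main result.

\begin{theorem}\label{thm:main}
Let $K=q^2$. Consider the schemes for the $(\Z_q\times\Z_q)$-demands whose placement or delivery is linear over a finite field of characteristic not dividing $q$. For each $t\in\{0,\dots,q\}$, the least rate of such a scheme at the cache size $M=qt/(q+1-t)$ is exactly
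\[
R=\frac{q(q-t)}{t+1}.
\]
In particular, the least rate at $M=1$ is $(K-\sqrt K)/2$.
\end{theorem}

A scheme that serves all demands with distinct requests serves the $\Z_N$-demands, and $\Z_N$ is admissible in every characteristic. Theorem~\ref{thm:bound} therefore applies to the settings of \cite{MN} and \cite{KRJ}.

\begin{corollary}
Let $N\geq K$ and $r=KM/N\in[0,K]$. Suppose that a scheme serves all demands with distinct requests, and that its placement or its delivery is linear over a finite field. Then
\[
R\geq\frac{1}{1+2/\sqrt K}\cdot\frac{K-r}{1+r}.
\]
Among such schemes, the corner points of \cite{MN}, and for $N=K$ all the pairs in TABLE~\ref{tab:previous}, have optimal rate to within a factor $1+2/\sqrt K$.
\end{corollary}

For example, when $N=K$ and $M=1$, the best rate of such a scheme lies between $(K-\sqrt K)/2$ and $(K-1)/2$. The bound of \cite[Thm.~2]{YMA}, which holds for unrestricted schemes, gives $(\sqrt2-1+o(1))K$ at this point.

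Finally, we show that for every $q$ the scheme at $M=1$ has no direct cyclic counterpart. When $t=1$, the $K$ caches of Section III together determine the library, as one sees by inverting the two Fourier transforms. For the cyclic demands, this property prevents a linear scheme from improving on \cite{MN}.

\begin{lemma}\label{lem:cyclic}
Consider a scheme for the $\Z_K$-demands with $N=K$ and $M=1$, in which both phases are linear over a field of characteristic not dividing $K$. If the $K$ caches together determine the library, then $R\geq(K-1)/2$.
\end{lemma}
\begin{proof}
Extend the field so that it contains an element $\zeta$ of order $K$. Let $B$ be the invertible $KF\times KF$ matrix that maps the files to the caches. Decoding in demand $d$ gives $I=C_dB+T_d$, where $\rk T_d\leq RF$ and $C_d$ maps block $k$ into block $k+d$. Let $\Theta$ multiply block $k$ by $\zeta^k$, and put $\Pi=B^{-1}\Theta B$.

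Since $C_d\Theta=\zeta^{-d}\Theta C_d$, we have $(I-T_d)\Pi=\zeta^{-d}\Theta(I-T_d)$. Hence $\Pi-\zeta^{-d}\Theta$ has rank at most $2RF$. The kernels of the $K$ matrices $\Theta^{-1}\Pi-\zeta^{-d}I$ are independent, and each has dimension at least $(K-2R)F$. Thus $K(K-2R)F\leq KF$.
\end{proof}

\section{Conclusions}
The rate memory tradeoff of the $(K,K)$ cache network under Latin square demands depends on the square, already for $K=4$. For the table of $\Z_q\times\Z_q$ we determined it at $q+1$ cache sizes, among schemes with one phase linear in characteristic not dividing $q$. For these demands the constant $1+2/\sqrt K$ in the lower bound cannot be reduced.

We have not determined the tradeoff between these cache sizes, and for $q>2$ we do not know whether fully nonlinear schemes do better. For $q>2$, our separation from the cyclic demands needs the assumptions of Lemma~\ref{lem:cyclic}. It remains open whether any linear scheme serves the cyclic demands below the curve \eqref{eq:hyperbola}.

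\end{document}
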